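# The Signature of a Balanced Loss Is Its Worst-Case Risk for Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced convex losses, minimized for instance by boosting nearest neighbors, have been proposed as statistically efficient estimators of class conditional probabilities. We determine how much of this efficiency survives when the classifier is confined to a linear class. We fix $m$ observations and a well-specified class of dimension $D$, minimize the surrogate risk fully, and measure the mean squared error of the posteriors at these observations. First, for every loss whose signature $\phi$ meets two regularity conditions, and for $4\le D\le m/2$, the worst-case error is of order exactly $\phi(D/m)$. This is $D/m$ for Gini's signature, $(D/m)\log(m/D)$ for the logistic loss and $\sqrt{D/m}$ for Matsushita's loss. Second, when $\phi$ has infinite slope at $0$ and $D/m$ is small, the squared bias alone reaches this order, so averaging over independent samples does not help. Third, for the logistic and Matsushita losses, leveraged nearest neighbors attain this worst case on explicit point sets in high-dimensional Euclidean space.

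## 1 Introduction

A real-valued classifier becomes an estimator of posteriors once its output is passed through a link function. Balanced convex losses [3] come with a natural link. Each is generated by a concave function $\phi$, its *signature*, and the link is the inverse of $-\phi'$. The logistic loss is the best known example. Matsushita's loss, whose signature is more sharply curved near $0$ and $1$, gives the best boosting guarantee for decision trees among the usual criteria [4].

D'Ambrosio, Nock, Bel Haj Ali, Nielsen and Barlaud [1] argue that all these losses yield efficient estimators of posteriors, and that estimators from independent samples should be combined by averaging the posteriors [1, Theorem 2]. They carry the efficiency claim over to UNN [2], an algorithm that boosts nearest neighbors [1, Corollary 1]. Their argument treats each observation separately. It is correct when the scores of distinct observations are unconstrained, since every balanced loss then returns label frequencies. The scores of a leveraged nearest neighbor rule, however, lie in a linear space which may tie many observations together. We ask what accuracy can be guaranteed in such a space.

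Classical analyses convert an excess surrogate risk into an error on posteriors [5], or obtain the parametric rate under conditions on the design and the true parameter [6]. Two results that need no such conditions are closest to ours.

- Chardon, Pathak and Zhivotovskiy [7] show that the worst-case log-likelihood ratio in logistic regression has order $D\log(em/D)$. With Pinsker's inequality, this gives the logistic case of our upper bound. Their lower bound concerns a sum of Kullback–Leibler divergences, and does not by itself bound the squared error or the bias.
- Baraud and Chen [8] obtain the rate $(D/m)\log(em/D)$ for any monotone link, using $\rho$-estimators in place of surrogate minimization.

We know of no sharp design-free rate for other steep balanced losses, that is, those with $\phi'(0^+)=\infty$.

We show that the signature itself is the answer. For regular signatures and $4\le D\le m/2$, the worst-case mean squared error at the sample points has order $\phi(D/m)$ (Theorem 1). For steep signatures and small $D/m$, the lower bound is already a bound on the bias. We then show that leveraged nearest neighbors are no exception for the logistic and Matsushita losses (Theorem 2). Thus Matsushita's loss, which gave the best posteriors in the simulations of [1], is polynomially worse in the worst case than a known estimator for the same model.

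Section 2 gives definitions. Section 3 treats linear classes and Section 4 treats nearest neighbors. The last two sections draw consequences and conclude.

## 2 Definitions

### 2.1 Estimation

We consider one class against the others and code labels as $y_i\in\{0,1\}$. The observations $\boldsymbol x_1,\dots,\boldsymbol x_m$ are fixed. The labels are independent, with posteriors $p_i=\Pr[y_i=1]$. As in [1, Theorem 2], posteriors are estimated at the observed points.

We identify a classifier with its vector of scores $h\in\mathbb R^m$, and a linear class with a subspace $V\subseteq\mathbb R^m$. We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that depend only on the signature and may change from line to line.

### 2.2 Signatures, losses and links

**Definition 1.** A *signature* is a continuous function $\phi$ on $[0,1]$, symmetric around $1/2$ and $C^2$ on $(0,1)$, with $\phi(0)=0$ and $\phi(1/2)=1$. It is *regular* if, for some $K\ge1$:

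(i) $1/K\le-\phi''(p)\le K\phi(p)/p^2$ for $0<p\le1/2$;

(ii) $\phi(p)\le Kp\,\phi'(p)$ for $0<p\le1/4$.

It is *steep* if $\phi'(0^+)=\infty$.

The lower bound in (i) is the strong smoothness of the loss required in [1]. The other two inequalities exclude spikes of curvature and signatures that vanish more slowly than every power. By concavity, $\phi(p)/p$ is nonincreasing and at least $\phi'(p)$.

Define
$$\Lambda(h)=\max_{q\in[0,1]}\{qh+\phi(q)\},\tag{1}$$
and let the link $F(h)$ be the maximizer. Thus $h=-\phi'(F(h))$ whenever $0<F(h)<1$. If $\phi$ is steep, $F$ is an increasing bijection from $\mathbb R$ to $(0,1)$.

The balanced loss with signature $\phi$ is $\psi_\phi(x)=\Lambda(-x)$. By symmetry, $\psi_\phi((2y-1)h)=\Lambda(h)-yh\ge0$. The unnormalized surrogate risk is therefore
$$L(h)=\sum_{i=1}^m\big(\Lambda(h_i)-y_ih_i\big).$$

| Loss | $\phi(p)$ | $F(h)$ | Order of worst-case error |
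|---|---|---|---|
| Gini | $4p(1-p)$ | $\frac12+\frac h8$, clipped to $[0,1]$ | $u$ |
| Logistic | $-p\log_2p-(1-p)\log_2(1-p)$ | $(1+2^{-h})^{-1}$ | $u\log(1/u)$ |
| Matsushita | $2\sqrt{p(1-p)}$ | $\frac12\big(1+h/\sqrt{4+h^2}\big)$ | $\sqrt u$ |
| Power, $0<a<1$ | $(4p(1-p))^a$ | $(-\phi')^{-1}(h)$ | $u^a$ |

Table 1: Regular signatures and the rate given by Theorem 1, with $u=D/m$. All but the first are steep. Gini's loss is the squared loss, continued affinely where the link saturates.

### 2.3 The fitted posteriors

The infimum of $L$ over $V$ need not be attained, but the fitted posteriors always exist. This follows from the usual duality of boosting [9]. Let $\Phi(q)=\sum_i\phi(q_i)$ and
$$\mathcal F_V=\{q\in[0,1]^m:\ q-y\perp V\}.$$

**Lemma 1.** *Let $\phi$ be regular. Then $\Phi$ has a unique maximizer $\hat p$ on $\mathcal F_V$. For all $h\in V$ and $q\in\mathcal F_V$,*
$$\|F(h)-\hat p\|^2\le2K\big(L(h)-\inf_VL\big),\qquad\|q-\hat p\|^2\le2K\big(\Phi(\hat p)-\Phi(q)\big).\tag{2}$$

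*Proof.* The set $\mathcal F_V$ is compact and convex, and contains $y$. The function $\Phi$ is $(1/K)$-strongly concave. This gives uniqueness and the second inequality.

We have $L(h)=\max_{q\in[0,1]^m}\{\langle q-y,h\rangle+\Phi(q)\}$, so the minimax theorem gives $\inf_VL=\Phi(\hat p)$. Since $\hat p-y\perp h$,
$$L(h)-\inf_VL=\sum_i\big(\Lambda(h_i)-\hat p_ih_i-\phi(\hat p_i)\big).\tag{3}$$
Strong concavity in (1) bounds the $i$-th term below by $(F(h_i)-\hat p_i)^2/(2K)$. □

Every algorithm that drives $L$ to its infimum thus produces the posteriors $\hat p$ in the limit. We always assume that the class is *well specified*, meaning that $p=F(h^*)$ for some $h^*\in V$. The risk and the squared bias are
$$\mathcal R(V,h^*)=\frac1m\mathbf E\|\hat p-p\|^2\ \ge\ \mathcal B(V,h^*)=\frac1m\|\mathbf E\hat p-p\|^2.$$

## 3 Balanced losses and the risk of fitted posteriors

**Theorem 1.** *Let $\phi$ be regular and $4\le D\le m/2$. Then*
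$$c\,\phi(D/m)\ \le\ \sup_{\dim V\le D,\ h^*\in V}\mathcal R(V,h^*)\ \le\ C\,\phi(D/m).$$
*If $\phi$ is steep, there is $c_0>0$, depending only on $\phi$, such that the same bounds hold for $\mathcal B$ when $4\le D\le c_0m$.*

### 3.1 The upper bound

Put $\xi_i=y_i-p_i$, $w_i=p_i(1-p_i)$ and $\chi(t)=\max(-1,\min(1,t))$. For $v\in\mathbb R^m$, let
$$X(v)=\sum_i\xi_i\chi(v_i),\qquad Q(v)=\sum_iw_i\chi(v_i)^2.$$

We need to bound an offset process, in the sense of [10], without a logarithmic factor. We use three standard facts. In them, $T\subseteq V$ contains $0$, $\dim V\le D$, the $\epsilon_i$ are independent uniform signs, and the $g_i$ are real numbers.

- **Contraction** [11, Theorem 4.12]: $\mathbf E\sup_T|\sum\epsilon_ig_i\chi(v_i)|\le2\,\mathbf E\sup_T|\sum\epsilon_ig_iv_i|$.
- **Chaining:** $\mathbf E\sup_V|\sum\epsilon_ig_i\chi(v_i)|\le C(D\sum g_i^2)^{1/2}$. This is Dudley's bound with the covering estimate of [12, Theorem 2.6.7], since $\{\chi(v):v\in V\}$ is a VC-subgraph class of index $O(D)$ bounded by $1$.
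- **Talagrand's inequality** [13]: if $Q\le R$ on $T$, then $\sup_TX\le2\,\mathbf E\sup_TX+C\sqrt{Rx}+Cx$ with probability at least $1-e^{-x}$.

**Lemma 2.** *For every $p\in[0,1]^m$ and every $V$ with $\dim V\le D$, where $D\ge1$,*
$$\mathbf E\sup_{v\in V}\{X(v)-Q(v)/4\}\le CD.$$

*Proof.* Fix $R\ge D$. We cover $\{Q\le R\}$ by random ellipsoids. For $G\subseteq[m]$, put
$$\|v\|_G^2=\sum_{i\in G}v_i^2,\qquad\tau_i(G)=\sup\{v_i^2:v\in V,\ \|v\|_G\le1\}\in[0,\infty].$$
Call $G$ *good* if $\sum_iw_i\min(\tau_i(G),1)\le12R$, and let
$$T_G=\{v\in V:\ Q(v)\le R,\ \|v\|_G^2\le4D\}.$$

*Step 1: covering.* Let $G$ contain each $i$ independently with probability $w_iD/R$, independently of the labels. We claim that every $v\in V$ with $Q(v)\le R$ satisfies
$$\Pr[G\text{ is good and }v\in T_G]\ge\tfrac12e^{-2D}.\tag{4}$$

Let $I=\{i:|v_i|\le1\}$. Then $\sum_{i\notin I}w_i\le R$, so $\Pr[G\subseteq I]\ge e^{-2D}$. Condition on $G\subseteq I$. We then have $\mathbf E\|v\|_G^2\le D$.

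Next we use the leave-one-out argument for leverage scores from [14]. For $i\notin G$ we have $\tau_i(G\cup\{i\})=\tau_i(G)/(1+\tau_i(G))$, read as $1$ when $\tau_i(G)=\infty$. Hence $\min(\tau_i(G),1)\le2\tau_i(G\cup\{i\})$ for every $i$. The right side is independent of the event $i\in G$. Also, $\sum_{i\in G}\tau_i(G)$ is the trace of the orthogonal projector onto $V|_G$, so it is at most $D$. Therefore
$$\frac DR\sum_{i\in I}w_i\,\mathbf E\min(\tau_i(G),1)\le2\,\mathbf E\sum_{i\in G}\tau_i(G)\le2D.$$
Adding the indices outside $I$ gives $\mathbf E\sum_iw_i\min(\tau_i(G),1)\le3R$. Two applications of Markov's inequality prove (4).

*Step 2: one ellipsoid.* Fix a good $G$ and let $U=\{i:\tau_i(G)\le1\}$. By symmetrization,
$$\mathbf E\sup_{T_G}X\le2\,\mathbf E\sup_{T_G}\Big|\sum_i\epsilon_i\xi_i\chi(v_i)\Big|.$$
We split the sum between $U$ and its complement, and argue conditionally on $\xi$.

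For $i\in U$, we can write $v_i=\langle b_i,v|_G\rangle$ on $V$, with $\|b_i\|^2=\tau_i(G)$. Contraction and Cauchy–Schwarz bound the contribution of $U$ by
$$C\Big(D\sum_{i\in U}w_i\tau_i(G)\Big)^{1/2}\le C\sqrt{DR}.$$
Outside $U$ we have $\sum\mathbf E\xi_i^2=\sum w_i\le12R$, so chaining gives $C\sqrt{DR}$ again. By Talagrand's inequality, for $x\ge0$,
$$\Pr\big[\sup_{T_G}X>R/16+C(D+x)\big]\le e^{-x}.$$

*Step 3: peeling.* By (4) and Fubini's theorem, for every $t$,
$$\Pr\big[\sup_{Q(v)\le R}X(v)>t\big]\le2e^{2D}\max_{G\text{ good}}\Pr\big[\sup_{T_G}X>t\big].$$
Replacing $x$ by $x+2D+1$, we see that the conclusion of Step 2 holds for $\sup_{Q\le R}X$, with a larger $C$.

Apply it with $R_j=2^jD$ and $x+j$, for all $j\ge0$, and note that $Cj\le R_j/16+C'$. With probability at least $1-2e^{-x}$,
$$\sup_{Q\le R_j}X\le R_j/8+C(D+x)\quad\text{for all }j.$$
For a given $v$, the first $j$ with $Q(v)\le R_j$ has $R_j\le2Q(v)+D$. Hence $X(v)-Q(v)/4\le C(D+x)$ for all $v\in V$. Integrating over $x$ finishes the proof. □

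The next lemma reduces every regular loss to this process.

**Lemma 3.** *Let $\phi$ be regular, $0<u\le1/2$ and $A=15K\phi(u)/u$. Suppose $p=F(h)\in[u,1-u]$ and $y\in\{0,1\}$. Put $\xi=y-p$ and $w=p(1-p)$. For all real $t$,*
$$[\Lambda(h)-yh]-[\Lambda(h+At)-y(h+At)]\le A\big(\xi\chi(t)-w\chi(t)^2/4\big).\tag{5}$$

*Proof.* For $q\in[0,1]$, define
$$\Delta(q\|p)=\phi(p)-\phi(q)+\phi'(p)(q-p),\qquad H(q)=\frac{(q-p)^2}{w+|q-p|}.$$
We first show that $\Delta(q\|p)\le AH(q)$. By symmetry we may assume $p\le1/2$, so that $p/2\le w\le p$.

If $|q-p|\le w/2$, every point between $p$ and $q$ is at distance at least $p/2$ from $\{0,1\}$. Condition (i) then gives $-\phi''\le4K\phi(p)/p^2$ between $p$ and $q$. Hence
$$\Delta(q\|p)\le2K\frac{\phi(p)}{p^2}(q-p)^2\le3K\frac{\phi(p)}pH(q).$$
If $|q-p|>w/2$, then $|q-p|\ge p/4$ and $|q-p|\le3H(q)$. Hence
$$\Delta(q\|p)\le\phi(p)+\frac{\phi(p)}p|q-p|\le15\frac{\phi(p)}pH(q).$$
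In both cases we conclude with $\phi(p)/p\le\phi(u)/u$.

Now $\Lambda(h)=ph+\phi(p)$ and $h=-\phi'(p)$, while $\Lambda(h+At)\ge q(h+At)+\phi(q)$ for every $q\in[0,1]$. So the left side of (5) is at most
$$A(y-q)t+\Delta(q\|p)\le A\big((y-q)t+H(q)\big).$$
It remains to choose $q$.

- If $|t|\le1$ or $\xi t\le0$, take $q=p+w\chi(t)/2$. Then $(y-q)t\le(y-q)\chi(t)=\xi\chi(t)-w\chi(t)^2/2$, and $H(q)\le w\chi(t)^2/4$.
- Otherwise take $q=y$. Since $|\xi|\ge w$, we have $H(y)\le|\xi|-w/2$. In this case $\xi\chi(t)=|\xi|$ and $\chi(t)^2=1$.

Both choices give (5). □

*Proof of the upper bound.* Let $u=D/m$, and split the sum defining $L(h^*)-L(h^*+Av)$, for $v\in V$, into two parts.

An index with $p_i\notin[u,1-u]$ contributes at most $\Lambda(h_i^*)-y_ih_i^*$, because losses are nonnegative. This bound does not depend on $v$, and its expectation is $\phi(p_i)\le\phi(u)$.

On the remaining indices, apply Lemma 3, and then Lemma 2 to the restriction of $V$ to those indices. We obtain
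$$\mathbf E\big[L(h^*)-\inf_VL\big]\le m\phi(u)+CAD\le Cm\phi(u).\tag{6}$$
Lemma 1 with $h=h^*$ gives $\mathcal R\le C\phi(u)$. □

### 3.2 The lower bound

Let $\phi$ be regular and steep. We build a four-dimensional *block*, in which most labels are rarely positive. When one positive label occurs, three features let the fit discard nearly all the negative labels that would have balanced it. The positive label then drags the fourth coefficient, on which many other posteriors depend.

The discarding uses the neighborliness of the moment curve [15]. The resulting bias is of the incidental-parameter kind described by Neyman and Scott [16].

Define the constants
$$\gamma=\min_{1/2\le z_0\le1}\big(F(z_0)-F(0.9z_0)\big)>0,\qquad r=\lceil12/\gamma\rceil.$$
Given integers $N\ge3$ and $s\ge1$, put
$$n=(r+1)sN,\qquad z=\phi'\Big(\frac1{rn}\Big),\qquad Z=\lceil z\rceil,\qquad z_0=z/Z.$$
Steepness gives $z\to\infty$ as $n\to\infty$. We take $n$ large enough that $Z\ge4$, so $z_0\in[1/2,1]$. Concavity and (ii) give $n\phi(1/n)/K\le z\le rn\,\phi(1/(rn))$. Hence
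$$Z\ge n\phi(1/n)/K,\qquad Z=o(n).\tag{7}$$

The block has $n_c=\lfloor Z/4\rfloor$ *central* points and $n$ *rare* points. For each $j\in[N]$, there are $rs$ rare points of type $(j,1)$ and $s$ of type $(j,2)$. The space $V$ is spanned by the following four features.

| Point | $f_0$ | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|---|
| central | $1$ | $0$ | $0$ | $0$ |
| rare, of type $(j,t)$ | $-Z$ | $-t$ | $-tj$ | $-tj^2$ |

The true classifier is $h^*=z_0f_0$. Central points have posterior $\pi=F(z_0)$, and rare points have posterior $F(-z)=1/(rn)$.

**Lemma 4.** *Suppose that $Z\ge4$ and*
$$2\phi'\Big(\frac1{2rs}\Big)-\phi'\Big(\frac1{4s}\Big)\le0.9\,z.\tag{8}$$
*Then the block satisfies $\|\mathbf E\hat p-p\|^2\ge cZ$.*

*Proof.* By uniqueness, $\hat p$ is constant on points with equal features. Let $\hat\pi$ be its value on the central points, and $\bar y$ the mean of the central labels. We distinguish three events, determined by the rare labels.

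*No rare label is positive.* Orthogonality to $f_1$ forces $\hat p=0$ on the rare points. Orthogonality to $f_0$ then gives $\hat\pi=\bar y$. The conditional expectation of $\hat\pi$ is $\pi$.

*Exactly one rare label is positive, and its type is $(J,1)$ for some $J$.* This event has probability at least
$$\frac r{r+1}\cdot\frac1r\cdot\Big(1-\frac1r\Big)\ge\frac1{3r}.$$
The vector equal to $t(j-J)^2$ on rare points and $0$ on central points belongs to $V$. Hence every $q\in\mathcal F_V$ vanishes on the rare points with $j\ne J$.

Let $\mu$ be the sum of $q$ over type $(J,2)$. The remaining constraints say that $q$ sums to $1-2\mu$ over type $(J,1)$, and that its central mean is
$$\pi(\mu)=\bar y-Z\mu/n_c.$$
The feasible values are $0\le\mu\le n_c\bar y/Z$, all of which are at most $1/4$. The fit maximizes
$$\Psi(\mu)=rs\,\phi\Big(\frac{1-2\mu}{rs}\Big)+s\,\phi\Big(\frac\mu s\Big)+n_c\,\phi(\pi(\mu)).$$
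In the interior of the feasible interval, monotonicity of $\phi'$ and (8) give
$$\Psi'(\mu)=-2\phi'\Big(\frac{1-2\mu}{rs}\Big)+\phi'\Big(\frac\mu s\Big)-Z\phi'(\pi(\mu))\ \ge\ Z\big(-\phi'(\pi(\mu))-0.9z_0\big).$$
This is positive whenever $\pi(\mu)>F(0.9z_0)$. Such a $\mu$ is not the right endpoint, where $\pi(\mu)=0$, so it is not optimal. Therefore, whatever the central labels are,
$$\hat\pi\le F(0.9z_0)\le\pi-\gamma.$$

*All other cases.* Either some label of a type $(j,2)$ is positive, or at least two rare labels are. The probability is at most $\frac1{r(r+1)}+\frac1{2r^2}\le\frac2{r^2}$, and we use $\hat\pi-\pi\le1$.

Combining the three events,
$$\mathbf E\hat\pi-\pi\le-\frac\gamma{3r}+\frac2{r^2}\le-\frac\gamma{6r}.$$
There are $n_c\ge Z/8$ central points, which proves the lemma. □

*Proof of the lower bounds in Theorem 1.* Suppose first that $\phi$ is steep and $u=D/m\le c_0$. Let $b=\lfloor D/4\rfloor$ and $s=1$, and let $n$ be the largest multiple of $r+1$ not exceeding $m/(2b)$. If $c_0$ is small enough, then (8) holds, each block has at most $2n$ points, and $bn\ge m/4$.

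Take the direct sum of $b$ blocks, and pad it to $m$ points on which all of $V$ vanishes. The fit separates over blocks. Lemma 4 and (7) give
$$\mathcal B\ge cbZ/m\ge c\,\phi(1/n)\ge c\,\phi(u),$$
where the last step uses $1/n\ge u/4$.

In the remaining cases, either $\phi$ is not steep or $u>c_0$, and so $\phi(u)\le Cu$. Partition the sample into $D$ groups, let $V$ be spanned by their indicators, and take $h^*=0$. The fit consists of the group means, and $\mathcal R=u/4$. □

## 4 Leveraged nearest neighbors attain the worst case

Let $\mathrm{NN}_k(i)$ index the $k$ observations closest to $\boldsymbol x_i$, including $\boldsymbol x_i$ itself. A leveraged $k$-NN rule has scores
$$h_i=\sum_{j\in\mathrm{NN}_k(i)}\alpha_j(2y_j-1),\qquad\alpha\in\mathbb R^m.$$
The signs can be absorbed in $\alpha$. These rules therefore form a space $V_k$ that does not depend on the labels, namely the column space of the neighborhood matrix. UNN minimizes $L$ over $V_k$, so the upper bound of Theorem 1 applies to its limit with $D=\dim V_k$.

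One might hope for a better bound here, since the features are binary and the block above has large integer entries. The next theorem rules this out.

**Theorem 2.** *Let $\phi$ be the logistic signature or a power signature of Table 1, such as Matsushita's. There are arbitrarily small $u>0$ for which the following holds with some $k\le Cu^{-4}$. For infinitely many $m$, there are $m$ distinct points in Euclidean space $\mathbb R^m$, with no ties between $k$-th and $(k+1)$-th neighbors, and a rule $h^*\in V_k$, such that*
$$\dim V_k=um\qquad\text{and}\qquad c\,\phi(u)\le\mathcal B(V_k,h^*)\le\mathcal R(V_k,h^*)\le C\phi(u).$$

*Proof.* Only the lower bound needs proof. Use the block of Section 3.2 with $s=N^3$ and $N$ large, so $n=(r+1)N^4$. Condition (8) holds:

- For the logistic signature, its left side is $3\log_2N+O(1)$, while $z=4\log_2N+O(1)$.
- For a power signature, its left side is $O(N^{3(1-a)})$, while $z$ has order $N^{4(1-a)}$.

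Put $B=\max(Z,2N^2)$ and $b=B^3$. On rare points, every $-f_e$ is an integer in $[B]$. By (7),
$$B=o(n),\qquad1+B^2/n=o(Z).\tag{9}$$

*Step 1: binary features.* We simulate $b$ blocks with $8b$ binary features. Index the blocks by the elements $P$ of $[B]\times\mathbb Z_{B^2}$. Define $b$ *lines*
$$\{(v,\,v_0+\sigma v):v\in[B]\},\qquad\sigma\in[B],\ v_0\in\mathbb Z_{B^2}.$$
Each $P$ lies on exactly one line of each slope $\sigma$. Two distinct lines share at most one element, since $|(\sigma-\sigma')(v-v')|<B^2$.

For $e\in\{0,1,2,3\}$, introduce a variable $\theta_{P,e}$ for each block and a variable $\theta'_{\ell,e}$ for each line. Put
$$\lambda_{\ell,e}=\theta'_{\ell,e}+\sum_{P\in\ell}\theta_{P,e}.$$
For $\tau\in[B]$, let $\mathcal L(P,\tau)$ be the set of lines through $P$ with slopes $1,\dots,\tau$. These lines meet only at $P$. Hence the linear form
$$\sum_{\ell\in\mathcal L(P,\tau)}\lambda_{\ell,e}-\tau\theta_{P,e}\tag{10}$$
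has all its coefficients in $\{0,1\}$, as a form in $(\theta,\theta')$.

We now create points, called *probes*, and assign a linear form to each:

- A central point of block $P$ receives $\theta_{P,0}$.
- A rare point $i$ of block $P$ receives the sum over $e$ of the forms (10), with $\tau=-f_e(i)$.
- For each $(\ell,e)$, a *control group* of $n$ new points receives $\lambda_{\ell,e}$.
- One last control group, of $bn$ new points, receives the zero form.

There are $m_0$ probes, with $6bn\le m_0\le7bn$. Their forms are the rows of a binary matrix $M$ with $8b$ columns. Let $W$ be spanned by these columns and the constant vector.

We may use $\theta$, $\lambda$ and the constant term as free coordinates on $W$, which has dimension $8b+1$. Setting $\lambda$ and the constant to zero gives the direct sum $V$ of the $b$ blocks, extended by zero on the control groups. Let $h^*$ be the true classifier of this direct sum. All control points then have posterior $1/2$.

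*Step 2: the extra dimensions change the fit little.* Let $\hat p^W$ be the fit in $W$, and $\hat p^V$ the fit in $V$ on the block points. Write $\|\cdot\|_{\rm bl}$ for the norm restricted to the block points. We claim that
$$\mathbf E\|\hat p^W-\hat p^V\|_{\rm bl}^2\le Cb(1+B^2/n).\tag{11}$$

Let $\mathcal G$ be the event on which both of the following hold:

- the blocks on each line contain at most $B$ positive rare labels in total;
- every control group has label mean in $[1/4,3/4]$.

The expected number of positive rare labels on a line is $B/r\le B/2$. Since $B\ge c\sqrt n$ and $b\le n^3$, Chernoff's bound and a union bound give $\Pr[\mathcal G^c]\le1/n$ for large $N$. So $\mathcal G^c$ contributes at most $2b$ to (11).

On $\mathcal G$, we extend $\hat p^V$ to an element of $\mathcal F_W$. In each block, orthogonality to $f_1$ gives $\sum_{\rm rare}\hat p_i^V\le2\sum_{\rm rare}y_i$. Hence
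$$\sum_{\rm rare}|\hat p_i^V-y_i|\le3\sum_{\rm rare}y_i.$$
Let $\zeta_{\ell,e}$ be the sum of $\hat p^V_i-y_i$ over the rare points whose form uses $\lambda_{\ell,e}$ in (10). These points lie in blocks on $\ell$, so $|\zeta_{\ell,e}|\le3B$.

Put
$$\zeta_0=\sum_{\text{block points}}(\hat p_i^V-y_i)-\sum_{\ell,e}\zeta_{\ell,e}.$$
The lines of slope $1$ partition the blocks, so there are at most $b$ positive rare labels. Therefore $|\zeta_0|\le bn_c+3b+12bB\le16bB$.

Define $q$ as follows. On block points, it equals $\hat p^V$. On control group $(\ell,e)$, it equals that group's label mean minus $\zeta_{\ell,e}/n$. On the last group, it equals the label mean minus $\zeta_0/(bn)$. By (9), these values lie in $[0,1]$. By construction, $q-y$ is orthogonal to the directions $\theta$, $\lambda$ and the constant. Thus $q\in\mathcal F_W$, and $\Phi(\hat p^W)\ge\Phi(q)$.

The restriction of $\hat p^W$ to the block points lies in $\mathcal F_V$. Using the second inequality in (2), and $\phi\le1$ on the control points, we get
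$$\frac1{2K}\|\hat p^W-\hat p^V\|_{\rm bl}^2\le\sum_{\text{block points}}\big(\phi(\hat p_i^V)-\phi(\hat p_i^W)\big)\le\sum_{\text{controls}}\big(1-\phi(q_i)\big).$$

We have $1-\phi(t)\le C(t-1/2)^2$ on $[0,1]$. In $\sum_{\rm controls}(q_i-1/2)^2$, the fluctuation of the label means contributes $O(1)$ per group in expectation. The shifts contribute at most
$$C\Big(4b\cdot\frac{(3B)^2}n+\frac{(16bB)^2}{bn}\Big)\le\frac{CbB^2}n.$$
This proves (11).

By Lemma 4, the triangle and Jensen inequalities, and (9),
$$\|\mathbf E\hat p^W-p\|\ge c\sqrt{bZ}-C\sqrt{b(1+B^2/n)}\ge\frac c2\sqrt{bZ}.\tag{12}$$

*Step 3: neighborhoods.* Let $k=m_0+8b$. Add a *reservoir* of $k$ new points. Among them, designate two distinct *anchors* $g^0,g^1$ for each column $g$ of $M$. At least one reservoir point is not an anchor.

Take any number of copies of this configuration of $m_0+k$ points, and let $m$ be the total size. Define a symmetric matrix $E$ by:

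- $E_{ii'}=0$ for two probes of the same copy, or two reservoir points of the same copy, including $i=i'$;
- $E_{ii'}=1$ between a probe $i$ and each of the anchors $g^{M_{ig}}$ of its copy;
- $E_{ii'}=2$ otherwise.

For small $\eta>0$, the matrix $(I-\eta E)/2$ is positive definite. It is therefore the Gram matrix of points in $\mathbb R^m$, and these satisfy
$$\|\boldsymbol x_i-\boldsymbol x_{i'}\|^2=1+\eta E_{ii'}\qquad(i\ne i').$$
The $k$ nearest neighbors of a probe are the probes of its copy and its $8b$ selected anchors. Those of a reservoir point are its own reservoir. There is no tie at rank $k$.

With $\beta_j=\alpha_j(2y_j-1)$, the score of probe $i$ is
$$\sum_{\text{probes }j}\beta_j+\sum_g\beta_{g^0}+\sum_gM_{ig}(\beta_{g^1}-\beta_{g^0}),$$
where the sums run over its copy. These score vectors range over exactly $W$. The common score of the reservoir can be set independently, through a point that is not an anchor.

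So $V_k$ is the direct sum, over copies, of $W$ and the constants on the reservoir. Extend $h^*$ by zero on the reservoirs. The ratio
$$u=\frac{\dim V_k}m=\frac{8b+2}{m_0+k}$$
has order $1/n$, and $k\le Cbn\le Cu^{-4}$. Finally, (12) and (7) give
$$\mathcal B\ge cZ/n\ge c\,\phi(1/n)\ge c\,\phi(u).\qquad\square$$

## 5 Consequences

Throughout this section, $\phi$ is regular, $4\le D\le m/2$ and $u=D/m$.

**Efficiency.** As $u\to0$, the ratio $\phi(u)/u$ tends to $\phi'(0^+)$. A regular balanced loss therefore has the parametric rate uniformly over designs if and only if it is not steep. In particular, logistic maximum likelihood does not have it, even in squared error.

For power signatures, the gap is polynomial and is caused by the estimator. Theorem 1 of [8] covers independent Bernoulli labels whose natural parameters range over a VC-subgraph class of dimension $d$. In the well-specified case it gives an estimator with total squared Hellinger risk $O(d(1+\log_+(m/d)))$. A monotone transform of $V$ has $d\le D+1$. So, for Matsushita's link, a $\rho$-estimator has mean squared error $O(u\log(1/u))$ on the very instances where minimizing Matsushita's loss has error of order $\sqrt u$.

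**Aggregation.** The generalized mean of classifiers in [1, Theorem 2] amounts to averaging their posteriors. Suppose that $J$ independent label vectors are drawn at the same observations. The average of the $J$ fits has the same bias as one fit. On our steep examples, including those of Theorem 2, its error is therefore at least $c\,\phi(u)$ for every $J$. A single fit to the pooled labels has error at most $C\phi(u/J)$, by Theorem 1.

**Kullback–Leibler error.** The experiments of [1] use a divergence with the estimate as first argument. For the logistic and power signatures, $-\phi''(t)\ge c/(t(1-t))$. Hence the binary divergence satisfies
$$2(\hat p_i-p_i)^2\le\mathrm{KL}(\hat p_i\|p_i)\le C\Delta(\hat p_i\|p_i).$$
By (3), $\sum_i\Delta(\hat p_i\|p_i)=L(h^*)-\inf_VL$. With (6), this shows that the worst-case average divergence also has order $\phi(u)$.

**Finitely many iterations.** By (2) and the triangle inequality, the lower bounds persist for any random $h\in V$ with $\mathbf E[L(h)-\inf_VL]\le c_1m\phi(u)$, where $c_1>0$ is a small enough constant. They do not require exact minimization.

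## 6 Conclusion

For regular balanced losses, the dimension of a well-specified linear class guarantees an error of order $\phi(D/m)$ on the fitted posteriors, and nothing better when $D\ge4$. Restricting the class to leveraged nearest neighbors does not improve this guarantee for the logistic or Matsushita loss. The ranking of Gini, entropy and Matsushita by their boosting guarantees for trees [4] is thus reversed when they are ranked by worst-case statistical error.

These are worst-case statements about fully or nearly minimized risks, measured at the observed points. They do not contradict the simulations of [1], and they do not cover rules stopped far from the optimum. Our nearest neighbor examples use high dimension. Whether the rate $\phi(D/m)$ is also attained by nearest neighbors in a fixed dimension remains open.
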